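\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\Und}{\mathrm{Und}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\duel}{\textsc{Duel}}
\newcommand{\challenge}{\textsc{Challenge}}

\title{Efficient active learning of halfspaces with bounded noise:\\ small disagreement regions suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

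\begin{document}
\maketitle

\begin{abstract}
We study active learning of halfspaces in $\R^d$ when each label is flipped with an instance-dependent probability of at most $\eta<\frac12$. For arbitrary distributions, label complexity bounds in terms of the disagreement coefficient $\theta$ are classical, but the algorithms behind them minimize the 0-1 loss. Known polynomial-time algorithms, such as that of [Zhang, Shen and Awasthi, 2020], need the unlabeled distribution to be isotropic log-concave or to have a similar geometry. We show that small disagreement regions are enough for computational efficiency too. For \emph{every} distribution and every $r>0$, our algorithm runs in time polynomial in $1/r$, the bit precision and the usual parameters. It returns a halfspace $w$ whose excess error is at most $\epsilon$, or at most twice the mass of the disagreement region of radius $r$ around $w$. Its label complexity is $\theta/(1-2\eta)^2$ times a polynomial in $d$, $\ln\frac1\epsilon$ and the precision. It also tolerates Tsybakov noise of every exponent. Consequently, halfspaces can be learned reliably, in polynomial time and under any bounded noise, exactly when they can be learned reliably from polynomially many noiseless examples with unlimited computation. Applications include Bayes-optimal learning of non-homogeneous halfspaces under multivariate Student distributions, and of homogeneous halfspaces under the difference of two i.i.d.\ vectors from an arbitrary distribution on a grid.
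\end{abstract}

\section{Introduction}

There are two theories of learning halfspaces from noisy labels. One applies to all data distributions and ignores running time. The other gives polynomial-time algorithms for distributions that resemble a Gaussian.

{\bfseries Label-efficient learning.}
In the bounded noise (Massart) model, the label of $x$ differs from that of an unknown halfspace with probability $\eta(x)\le\eta<\frac12$. Disagreement-based active learners~\cite{CAL94,BBL09,DHM07} query a point only if two plausible classifiers disagree on it. Their analysis rests on the \emph{disagreement region}: the set of points whose label can be changed by moving a classifier a distance $r$. The ratio of its mass to $r$ gives the disagreement coefficient $\theta$~\cite{Han07}. For every distribution, $\tilde O\big(\frac{\theta d}{(1-2\eta)^2}\ln\frac1\epsilon\big)$ labels suffice for excess error $\epsilon$~\cite{Han14}. However, these learners solve 0-1 loss minimization problems, which are NP-hard in general.

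{\bfseries Noise-tolerant learning in polynomial time.}
Following~\cite{ABHU15,ABHZ16}, Zhang, Shen and Awasthi~\cite{ZSA20} gave an efficient active learner with label complexity polynomial in $\frac1{1-2\eta}$ and $\ln\frac1\epsilon$ for isotropic log-concave distributions. The algorithms of~\cite{DKTZ20,ZL21} cover well-behaved distributions, whose two-dimensional projections have light tails and densities that are bounded above, and bounded below near the origin. All of these works recover the normal vector of the target, and they use the geometry of the distribution to show that a band around the current hyperplane is informative.

{\bfseries Computational barriers.}
Some assumption is needed. Error $\eta+\epsilon$ can be reached efficiently under any distribution~\cite{DGT19,CKMY20}. Approaching the optimal error $\opt$ is hard for statistical query (SQ) algorithms~\cite{CKMY20,DK22}, and for all algorithms if LWE is subexponentially hard~\cite{DKMR22}. Even under the standard Gaussian, non-homogeneous halfspaces have SQ complexity $d^{\Omega(\ln(1/\epsilon))}$~\cite{DKKTZ22}.

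\medskip
This leaves two questions. The \emph{first} is whether efficiency really requires a geometric assumption, or whether the disagreement regions that control the number of labels also control the running time. The \emph{second} is whether an efficient algorithm can keep the label savings of the general theory.

\subsection{Summary of our contributions}

We show that disagreement regions control the running time, and that the savings are kept. Let $\DIS(w,r)$ be the disagreement region of radius $r$ around the halfspace $w$, and let $\Delta(r)=\sup_w\PP(\DIS(w,r))$. Given any $r$, our algorithm runs in time polynomial in $1/r$ and outputs a halfspace $w$ with
\[
\err(h_w)-\opt\le\max\{\epsilon,\ 2\,\PP(\DIS(w,r))\}
\]
(Theorem~\ref{thm:main}). It therefore reaches error $\opt+\epsilon$ in polynomial time whenever $\Delta(r)\le\epsilon/2$ for some inverse-polynomial $r$. This condition is weak. Disagreement coefficients at scale $r$ never exceed $1/r$, and a uniform bound of $\poly(d)/r^{0.99}$ on them is enough. The distribution may be discrete, heavy-tailed or badly conditioned, and the normal vector of the target need not be identifiable.

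The label complexity has the same dependence on $\theta$ and $\eta$ as the classical inefficient bound, up to logarithmic factors (Table~\ref{tab}). The price of this generality is a higher power of $d$ than in the results for log-concave data.

\begin{table}[t]
\centering
\caption{Learning halfspaces with $\eta$-bounded noise. Here $L$ is the number of bits of precision.}\label{tab}
\smallskip
\small
\begin{tabular}{lllcl}
\toprule
Work & Unlabeled distribution & Error & Efficient? & Label complexity\\
\midrule
\cite{Han14} & any & $\opt+\epsilon$ & no & $\tilde O\big(\frac{\theta d}{(1-2\eta)^2}\ln\frac1\epsilon\big)$\\
\cite{DGT19,CKMY20} & any & $\eta+\epsilon$ & yes & $\poly(d,L,\frac1\epsilon)$\\
\cite{ZSA20} & isotropic log-concave & $\opt+\epsilon$ & yes & $\tilde O\big(\frac{d}{(1-2\eta)^4}\mathrm{polylog}\frac1\epsilon\big)$\\
\cite{ZL21} & well-behaved & $\opt+\epsilon$ & yes & $\tilde O\big(\frac{d}{(1-2\eta)^2}\mathrm{polylog}\frac1\epsilon\big)$\\
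{\bf This work} & any with $\Delta(1/\poly)\le\epsilon/2$ & $\opt+\epsilon$ & yes & $\frac{\theta}{(1-2\eta)^2}\poly(d,L,\ln\frac1\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

We derive three further results.
\begin{itemize}
\item \emph{A characterization.} A reliable learner may abstain on a few points but may not err~\cite{RS88}. Our condition is necessary and sufficient for reliable learning. For this task, neither bounded noise nor bounded computation changes which distributions are learnable (Theorem~\ref{thm:reliable}).
\item \emph{New tractable distributions} (Proposition~\ref{prop:examples}). Non-homogeneous halfspaces are learnable in polynomial time under multivariate Student distributions, in contrast with the Gaussian. Homogeneous halfspaces are learnable when each example is the difference of two i.i.d.\ draws from an arbitrary distribution on a grid. There the label complexity scales as $\epsilon^{-1/2}$, and this exponent is optimal.
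\item \emph{Attribute efficiency.} Under an $\ell_1$ margin condition, a variant uses a number of labels polylogarithmic in $d$ (Theorem~\ref{thm:sparse}).
\end{itemize}

\subsection{An overview of our techniques}

{\bfseries 1) A hypothesis that loses a vote can be cut away.}
On the set where two halfspaces disagree, one of them is wrong on at least half of the noisy labels, and this is more than the noise can explain. For the loser $v$, a reweighted form of the update of~\cite{ZSA20},
\[
g=\frac1n\sum_{i=1}^n\Big(y_i-\frac{1-2\eta}{2}\,h_v(x_i)\Big)\frac{x_i}{|v\cdot x_i|},
\]
points from $v$ toward the target. Turning a region of large error into a cutting plane is an idea from~\cite{CKMY20,DKKTZ20}. The difficulty is to find such a region, because a hypothesis can be far from optimal while its error is below $\eta$ on every region that one has tried.

{\bfseries 2) One guessed label produces an opponent.}
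This is the main idea. We hold the current hypothesis $w$ fixed, draw a point $x$, and guess that $w$ is wrong at $x$. We then start a second learner, the \emph{challenger}, which is restricted to halfspaces that contradict $w$ at $x$. Suppose that the guess is right and that $x\notin\DIS(w,r)$. Every proposal of the challenger then differs from $w$ on mass more than $r$, so a vote can be held. The challenger can lose only polynomially many votes, because the target satisfies its constraint. Hence $w$ eventually loses one. Since $w$ is fixed before $x$ is drawn, we only need the mass of a single disagreement region to be small, no matter how the challenger's proposals depend on $x$.

{\bfseries 3) Saving labels.}
A guess is right only with probability about $\epsilon$. We therefore also require the challenger to agree with $w$ on an unlabeled sample. Most wrong guesses then become infeasible before any label is requested, and about $\theta d$ guesses survive. Separately, the weights $1/|v\cdot x_i|$ can be huge. If many points lie very near the hyperplane of one learner, we hold the vote between two small perturbations of that learner instead. As a result, the number of labels per vote does not depend on $r$.

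\section{Preliminaries}

{\bfseries Active learning in the PAC model.}
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $D_X$, where $d\ge2$. The learner can draw unlabeled examples from $D_X$ and can request the label of an example it has drawn. We write $\PP(A)$ for the $D_X$-mass of a set $A$. Running time counts arithmetic operations, comparisons and square roots at unit cost.

For $w\in\R^d$ and $x\ne0$, let $h_w(x)$ be the sign of the first nonzero entry of $(w\cdot x,x^{(1)},\dots,x^{(d)})$, and set $h_w(0)=+1$. This is the usual halfspace with a fixed rule for ties. The function $h_w$ is odd on $\R^d\setminus\{0\}$, and $\{h_w=+1\}$ is a convex cone. On any finite set of nonzero points, $h_w$ coincides with a halfspace that has no ties there, so the class has VC dimension at most $d$. Non-homogeneous halfspaces are obtained by adding a constant coordinate.

Let $\err(h)=\PP_D(h(x)\ne y)$ and $\rho(w,v)=\PP(h_w\ne h_v)$. Then $\err(h_w)-\err(h_v)\le\rho(w,v)$.

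{\bfseries Disagreement.}
For a target $u$, define
\begin{gather*}
\DIS(w,r)=\{x:\ h_v(x)\ne h_w(x)\text{ for some $v$ with }\rho(w,v)\le r\},\\
\Delta(r)=\sup_{w\in\R^d}\PP(\DIS(w,r)),\qquad
\theta_u(\epsilon)=\max\Big\{1,\ \sup_{t\ge\epsilon}\frac{\PP(\DIS(u,t))}{t}\Big\}\le\frac1\epsilon .
\end{gather*}
For a finite set $S$, let $\Und(S,w)$ be the set of points $x$ whose label is undetermined by the labels $h_w(S)$. That is, some $h_v$ agrees with $h_w$ on $S$ but not at $x$. By Farkas' lemma, $x\notin\Und(S,w)$ if and only if $h_w(x)x$ lies in the cone generated by $\{h_w(x')x':x'\in S\}$. Membership can thus be tested by linear programming. For i.i.d.\ $x_1,\dots,x_m\sim D_X$, let $a_m(w)$ be the probability that $x_m\in\Und(\{x_1,\dots,x_{m-1}\},w)$. Relations of the following kind are known~\cite{EW12,WHE15}.

\begin{lemma}\label{lem:und}
There is an absolute constant $c_0\ge2$ such that, for all $w$ and $m\ge1$,
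\[
\tfrac12\,\PP\big(\DIS(w,\tfrac1{2m})\big)\le a_m(w)\le \PP\Big(\DIS\big(w,\tfrac{c_0d\ln(2m)}{m}\big)\Big)+\tfrac1m .
\]
\end{lemma}
\begin{proof}
If $v$ witnesses $x_m\in\DIS(w,\frac1{2m})$, then $h_v$ agrees with $h_w$ on the other $m-1$ points with probability at least $\frac12$. This gives the lower bound. By the realizable VC bound~\cite{BEHW89}, with probability at least $1-\frac1m$, every $v$ that agrees with $w$ on $m-1$ random points has $\rho(w,v)\le c_0d\ln(2m)/m$. This gives the upper bound.
\end{proof}

{\bfseries Ellipsoids.}
An ellipsoid with center $w$ is a set $E=\{w+Mz:\|z\|\le1\}$ with $M$ invertible. We write $\|x\|_E=\|M^\top x\|$. A \emph{cut} of $E$ is a set $\{z:\inner{g}{z-v}\ge0\}$, where $g\neq0$ and $v=w+Mz_0$ with $\|z_0\|\le\frac1{2d}$. To \emph{apply} the cut is to perform the shallow-cut ellipsoid update with depth $-\frac1{2d}$~\cite{BGT81}. It takes polynomial time and yields an ellipsoid that contains the intersection of $E$ with the cut. It multiplies the volume by
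\begin{equation}\label{eq:vol}
\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\cdot\frac{d+1/2}{d+1}\le\exp\Big(-\frac1{8(d+1)}\Big).
\end{equation}

{\bfseries Noise and precision.}
The target is a unit vector $u$. Let $\eta(x)=\PP_D(y\ne h_u(x)\mid x)$ and $\opt=\err(h_u)$.

\begin{assumption}\label{a:noise}
For every $x\ne0$ we have $\eta(x)\le\frac12$. Moreover, $\PP(x\neq0,\ \eta(x)>\eta)\le\nu$ for parameters $\eta\in[0,\frac12)$ and $\nu\ge0$.
\end{assumption}

Bounded noise is the case $\nu=0$. Throughout, $\lambda=1-2\eta$.

Like other cutting-plane methods, ours depends logarithmically on a precision parameter $\gamma$. Define
\[
\tau(\gamma)=\PP(|u\cdot x|<\gamma\|x\|).
\]
Call $D_X$ a \emph{$B$-bit distribution} if it is supported on the grid $\{-2^B,\dots,2^B\}^d$, where $B\ge1$. In that case the system $h_u(x)\,v\cdot x\ge1$, over all nonzero grid points $x$, is feasible. Replacing $u$ by a normalized vertex of this system and using Cramer's rule gives $\tau(\gamma)=0$ with $\ln\frac1\gamma=O(d(B+\ln d))$.

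\section{Main Algorithm}

Algorithm~\ref{alg:main} keeps an ellipsoid $E$ that contains the target. In each epoch it tries to obtain a cut of $E$ by challenging the center $w$ at random points. It tries every scale $m$ because $\rho(w,u)$ is unknown; the useful scale is $m\approx1/\rho(w,u)$. When all challenges fail, it returns $w$. The parameters are
\begin{gather*}
J=\big\lfloor 8d(d+1)\ln\tfrac{4\sqrt d}{\gamma}\big\rfloor+1,\qquad
T=\big\lceil8\ln\tfrac{2J}\delta\big\rceil,\qquad
Q=\big\lceil80c_0\theta d\ln\tfrac2\epsilon\big\rceil,\\
H=J^2TQ\big\lceil\log_2\tfrac2\epsilon\big\rceil,\qquad
\delta'=\frac{\delta}{2H},\qquad
b=\frac1{4d^{3/2}},\qquad K=6d^{3/2},\qquad
n=\Big\lceil\frac{24K}{\lambda^2}\ln\frac{5d}{\delta'}\Big\rceil .
\end{gather*}
Let $E_0$ be the ball of radius $2$ centered at the origin.

\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
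\REQUIRE Target error $\epsilon$, failure probability $\delta$, noise level $\eta$, radius $r$, precision $\gamma$, bound $\theta$.
\STATE $E\gets E_0$.
\FOR{epochs $1,\dots,J$}
\STATE $w\gets$ the center of $E$.
\STATE For each power of two $m\in[1,1/\epsilon]$, draw $T$ independent \emph{trials} $(S,X)$, where $S$ consists of $m-1$ unlabeled examples and $X$ of $4m$ unlabeled examples.
\FOR{each trial $(S,X)$}
\FOR{each nonzero $x\in X$, until $Q$ challenges of this trial have called \duel}
\STATE Run $\challenge(E,S,x)$. If it returns a cut, apply it to $E$ and go to the next epoch.
\ENDFOR
\ENDFOR
\RETURN $w$.\label{line:ret}
\ENDFOR
\RETURN the center of $E$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\challenge}\label{alg:challenge}
\begin{algorithmic}[1]
\REQUIRE Ellipsoid $E$ with center $w$, unlabeled sample $S$, nonzero point $x$.
\STATE $C\gets\{(x',h_w(x')):x'\in S\}\cup\{(x,-h_w(x))\}$ and $E'\gets E_0$.
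\FOR{rounds $1,\dots,J$}
\STATE $w'\gets$ the center of $E'$.
\IF{$h_{w'}(x')\ne\ell$ for some $(x',\ell)\in C$}
\STATE Apply the cut $\{z:\inner{\ell x'}{z-w'}\ge0\}$ to $E'$.\label{line:hard}
\ELSE
\STATE Run $\duel(E,E')$. If it returns a cut of $E'$, apply it to $E'$. If it returns a cut of $E$, return that cut. If it returns nothing, return nothing.
\ENDIF
\ENDFOR
\RETURN nothing.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\duel}\label{alg:duel}
\begin{algorithmic}[1]
\REQUIRE Ellipsoids $E$ and $E'$.
\STATE Draw $\lceil6dn/r\rceil$ unlabeled examples.
\STATE Take the first pair of probes whose region~\eqref{eq:region} contains at least $n$ of them. If there is none, return nothing.
\STATE Query the labels $y_1,\dots,y_n$ of the first $n$ examples $x_1,\dots,x_n$ in that region.
\STATE Let $v$ be a probe of the pair with $\sum_iy_ih_v(x_i)\le0$, and let $g=\frac1n\sum_i\big(y_i-\frac\lambda2h_v(x_i)\big)x_i/|v\cdot x_i|$.
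\RETURN the cut $\{z:\inner g{z-v}\ge0\}$ of the ellipsoid that owns $v$.
\end{algorithmic}
\end{algorithm}

{\bfseries The challenge procedure.}
Algorithm~\ref{alg:challenge} runs a second ellipsoid method on the guess that $h_w$ is right on $S$ and wrong at $x$. It requests labels only after it has found a halfspace consistent with this guess. In particular, it calls \duel\ only if $x\in\Und(S,w)$.

{\bfseries The duel procedure.}
Let $E$ and $E'$ have centers $w,w'$ and matrices $M,M'$. Algorithm~\ref{alg:duel} considers the following $2d+1$ pairs of vectors, which we call \emph{probes}:
\[
(w,\,w'),\qquad\big(w+\tfrac1{2d}Me_j,\ w-\tfrac1{2d}Me_j\big),\qquad\big(w'+\tfrac1{2d}M'e_j,\ w'-\tfrac1{2d}M'e_j\big),\qquad j=1,\dots,d.
\]
The probes built from $w$ are \emph{owned} by $E$, and those built from $w'$ by $E'$. Write $E(v)$ for the owner of $v$. The region of a pair $(v_1,v_2)$ consists of the points on which the two probes disagree with some margin:
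\begin{equation}\label{eq:region}
R(v_1,v_2)=\big\{x:\ h_{v_1}(x)\ne h_{v_2}(x),\ \ |v_i\cdot x|\ge b\|x\|_{E(v_i)}\text{ for }i=1,2\big\}.
\end{equation}

\section{Performance Guarantees}

\begin{theorem}[Main result]\label{thm:main}
Let $D_X$ be any distribution on $\R^d$. Let $\epsilon,\delta,r,\gamma\in(0,1)$ and $\theta\in[\theta_u(\epsilon),1/\epsilon]$, and suppose that Assumption~\ref{a:noise} holds with $\nu\le r/(400d^{5/2})$. The running time of Algorithm~\ref{alg:main} is at most $\poly\big(d,\frac1r,\frac1\epsilon,\frac1{1-2\eta},\ln\frac1\gamma,\ln\frac1\delta\big)$, and so is the maximum number $N$ of unlabeled examples that it draws. It makes
\[
\tilde O\Big(\frac{\theta\,d^{13/2}}{(1-2\eta)^2}\,\ln^2\frac2\gamma\,\ln^2\frac2\epsilon\Big)
\]
label queries. With probability at least $1-\delta-N\tau(\gamma)$, its output $w$ satisfies
\[
\err(h_w)-\opt\ \le\ \rho(w,u)\ \le\ \max\{\epsilon,\ 2\,\PP(\DIS(w,r))\}.
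\]
\end{theorem}

Here $\tilde O$ hides factors polylogarithmic in $d$, $\theta$, $\frac1\delta$, $\ln\frac2\gamma$ and $\ln\frac2\epsilon$. The radius $r$ affects the running time and the amount of unlabeled data, but not the number of labels. The value $\theta=1/\epsilon$ is always allowed, and a passive learner can simulate the algorithm with $N$ labeled examples.

The error bound can be certified from unlabeled data. For $r\le\frac12$ and $m=\lfloor\frac1{2r}\rfloor$, Lemma~\ref{lem:und} bounds it by $\max\{\epsilon,4a_m(w)\}$, and $a_m(w)$ can be estimated by sampling and linear programming.

\begin{corollary}\label{cor:main}
Suppose that $D_X$ is a $B$-bit distribution and that $\Delta(r)\le\epsilon/2$. Under $\eta$-bounded noise, a halfspace with error at most $\opt+\epsilon$ can be found with probability $1-\delta$ in time $\poly(d,B,\frac1r,\frac1\epsilon,\frac1{1-2\eta},\ln\frac1\delta)$.

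The same holds under Tsybakov noise, with $(400Ad^{5/2}/r)^{(1-\alpha)/\alpha}$ in place of $\frac1{1-2\eta}$. Here Tsybakov noise with parameters $A\ge1$ and $\alpha\in(0,1)$ means that $\eta(x)\le\frac12$ and $\PP(1-2\eta(x)<t)\le At^{\alpha/(1-\alpha)}$ for all $t>0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\tau(\gamma)=0$. For Tsybakov noise, take $\nu=r/(400d^{5/2})$ and $1-2\eta=(\nu/A)^{(1-\alpha)/\alpha}$.
\end{proof}

The proof of Theorem~\ref{thm:main}, in Appendix~\ref{sec:main-proof}, tracks the $2d$ vectors
\[
U=\{u\pm\tfrac\gamma2e_j:\ j=1,\dots,d\}\subset E_0.
\]
Call $x$ \emph{regular} if $|u\cdot x|\ge\gamma\|x\|$. Every vector of $U$ labels a regular point as $u$ does. The convex hull of $U$ contains a ball of radius $\gamma/(2\sqrt d)$. By~\eqref{eq:vol} and the choice of $J$, it follows that
\begin{equation}\label{eq:J}
\text{an ellipsoid obtained from $E_0$ by applying $J$ cuts cannot contain $U$.}
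\end{equation}

{\bfseries Duel step.}
Call an execution of \duel\ \emph{correct} if both of the following hold:
\begin{enumerate}
\item[(i)] if $\rho(w,w')>r$, then it returns a cut;
\item[(ii)] if it returns a cut of an ellipsoid that contains $U$, then the cut contains $U$.
\end{enumerate}

\begin{theorem}[Duel]\label{thm:duel}
Under the hypotheses of Theorem~\ref{thm:main}, for any $E$ and $E'$, the probability that \duel\ draws only regular examples and is not correct is at most $\delta'$.
\end{theorem}

{\bfseries Challenge step.}
The next statement is deterministic.

\begin{theorem}[Challenge]\label{thm:challenge}
Suppose that all points of $S\cup\{x\}$ are regular, that $h_w=h_u$ on $S$, that $h_w(x)\ne h_u(x)$, and that $x\notin\DIS(w,r)$. If all of its duels are correct, then $\challenge(E,S,x)$ returns a cut of $E$.
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:steps}.

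\subsection{Implication for reliable learning}

A learner is \emph{reliable}~\cite{RS88,HKLM20} if, for every target $u$ and given $\epsilon$ and $\delta$, it outputs a map $f:\R^d\to\{\pm1,\bot\}$ with the following property. With probability at least $1-\delta$, we have $f(x)\in\{h_u(x),\bot\}$ for \emph{all} $x$, and $\PP(f=\bot)\le\epsilon$.

\begin{theorem}\label{thm:reliable}
For any family of $B$-bit distributions, where $d$ and $B$ may vary, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a polynomial $p$ such that every member satisfies $\Delta(1/p(d,B,\frac1\epsilon))\le\epsilon$ for all $\epsilon\in(0,1)$.
\item[(b)] Halfspaces can be learned reliably from $\poly(d,B,\frac1\epsilon,\frac1\delta)$ noiseless examples, with no limit on computation.
\item[(c)] For every $\eta<\frac12$, halfspaces can be learned reliably under $\eta$-bounded noise in time $\poly(d,B,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta})$.
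\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:reliable}.

\subsection{Implications for specific distributions}

\begin{proposition}\label{prop:examples}
Let $\phi(t)=3\sqrt d\,t\ln(e/t)$ for $0<t\le1$, and $\phi(t)=3\sqrt d$ for $t>1$. Let $r\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $D_X$ be a mixture of $k$ mean-zero log-concave densities, with arbitrary weights and covariances. Then $\Delta(r)=O(k\phi(r))$. If the covariances have condition number at most $\kappa$, then $\tau(\gamma)\le\phi(\sqrt\kappa\,\gamma)$.
\item[(b)] Let $x=(1,z)$, where $z$ has the standard multivariate Student distribution with $k\ge1$ degrees of freedom. Then $\Delta(r)\le C_k\phi(C_kr^{1/k})^{1/2}$ and $\tau(\gamma)\le C_k\phi(\sqrt k\,\gamma)^{1/2}$, where $C_k$ depends only on $k$.
\item[(c)] Let $x=z-z'$, where $z$ and $z'$ are i.i.d.\ from an arbitrary $B$-bit distribution. Then $\Delta(r)=O\big(d(B+\ln d)\sqrt r\,\ln(e/r)\big)$.
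\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:examples}. In each case, Theorem~\ref{thm:main} gives error $\opt+\epsilon$ in polynomial time, under any bounded noise and under Tsybakov noise with any fixed exponent. In (a) the dependence on $\kappa$ is polylogarithmic, and under bounded noise the label complexity is polylogarithmic in $1/\epsilon$.

Case (b) covers all non-homogeneous halfspaces in $z$, however biased, for each fixed $k$. To our knowledge, the efficient learners previously known for such halfspaces under bounded noise either require Gaussian data~\cite{DKKTZ22} or use comparison queries; see the discussion in~\cite{MMV26}. For Gaussian $z$ our condition fails, as the lower bound of~\cite{DKKTZ22} leads one to expect. A typical point can be cut off by a halfspace of mass $e^{-\Omega(d)}$, so the disagreement region of the constant classifier has nearly full mass at every inverse-polynomial radius.

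Case (c) needs no density, isotropy or anti-concentration, and the learner sees only the difference $z-z'$. It includes learning a linear ranking from noisy comparisons of random pairs, for which~\cite{GJV24} assume a well-behaved distribution. Under bounded noise, the number of labels is $\epsilon^{-1/2}(1-2\eta)^{-2}\poly(d,B,\ln\frac1{\epsilon\delta})$. Appendix~\ref{sec:examples} shows that $\Omega(\epsilon^{-1/2})$ labels are necessary, even without noise.

\subsection{Implication for attribute-efficient learning}

The ellipsoid method can be replaced by online mirror descent, the tool used in~\cite{ZSA20}. For this result we rescale $u$ so that $\|u\|_1=1$.

\begin{theorem}\label{thm:sparse}
Suppose that the noise is $\eta$-bounded, and that every nonzero $x$ in the support of $D_X$ has $\|x\|_\infty\le1$ and $|u\cdot x|\ge\gamma$. There is an algorithm that runs in time $\poly(d,\frac1r,\frac1\epsilon,\frac1\gamma,\frac1\lambda,\ln\frac1\delta)$, makes
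\[
\frac{\ln^2d}{\epsilon\,\gamma^4(1-2\eta)^6}\cdot\mathrm{polylog}\Big(\frac{\ln (3d)}{\epsilon\gamma\lambda\delta}\Big)
\]
label queries, and with probability $1-\delta$ outputs $w$ with $\rho(w,u)\le\epsilon+\PP(\DIS(w,r))$.
\end{theorem}

For example, let the features lie in $\{-1,0,1\}^d$, and let the target have $s$ nonzero integer weights of size at most $W$ and no ties on the nonzero points of the support. Then $\gamma=1/(sW)$ is allowed. The proof is in Appendix~\ref{sec:sparse}.

\section{Conclusion and Discussion}

We have shown that halfspaces can be learned efficiently under bounded noise whenever their disagreement regions shrink at a polynomial rate, with label savings governed by the disagreement coefficient. Several questions remain. We do not know whether $\tilde O(\theta d/(1-2\eta)^2)$ labels suffice in polynomial time, or whether the label complexity can be made independent of the precision. Theorem~\ref{thm:sparse} is polynomial in $1/\epsilon$, so it does not subsume the sparse result of~\cite{ZSA20}. Finally, our condition characterizes reliable learning only. It would be interesting to characterize the distributions under which error $\opt+\epsilon$ can be reached efficiently without reliability.

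\appendix

\section{Additional Related Works}

Reductions from learning to finding a region on which the current hypothesis does badly appear in~\cite{CKMY20,DKKTZ20}, together with weights inversely proportional to the margin. The first of these works stops at error $\eta+\epsilon$. The second finds its regions using the geometry of well-behaved distributions. It handles Tsybakov noise passively, and active learners for $\alpha>\frac12$ and $\alpha>\frac13$ under similar distributions are given in~\cite{ZL21} and~\cite{LZ24}. Our contribution is a way of finding such regions that uses no geometry.

Querying where two hypotheses disagree goes back to query by committee~\cite{FSST97}. Updating two learners on their disagreements was proposed for noisy labels in~\cite{MS17}. Forcing the label of one point and retraining is the basic step of~\cite{DHM07,BHLZ10}, where it is done by a 0-1 loss minimization oracle in order to decide whether to query. We use the forced label to remove the need for that oracle.

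Disagreement coefficients of halfspaces are studied in~\cite{BL13,BZ17,Sha26}, among other works. Universal tester-learners~\cite{GKSV23} also certify their own error, and are guaranteed to accept distributions that satisfy a Poincar\'e inequality and further regularity conditions. Reliable learning under bounded noise was obtained in~\cite{HKLM20} with the help of comparison queries.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

\paragraph{Resources.}
There are at most $J$ epochs, each with at most $T\lceil\log_2\frac2\epsilon\rceil$ trials. In a trial at most $Q$ challenges call \duel, each at most $J$ times. So there are at most $H$ duels and at most $Hn$ label queries, which is the stated bound. The number of unlabeled examples is at most $N=H\lceil6dn/r\rceil+10JT/\epsilon$. Each round of a challenge checks at most $1/\epsilon$ constraints and performs at most one duel and one ellipsoid update. The running time is therefore polynomial.

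\paragraph{Bad centers have favorable trials.}
Call $w$ \emph{bad} if $\rho:=\rho(w,u)>\max\{\epsilon,2\PP(\DIS(w,r))\}$. Condition on the history before an epoch whose center $w$ is bad, and let
\[
G=\{x:h_w(x)\ne h_u(x)\}\setminus\DIS(w,r).
\]
Then $\PP(G)\ge\rho/2$. Call a trial $(S,X)$ \emph{favorable} if
\begin{enumerate}
\item $h_w=h_u$ on $S$;
\item $X$ contains a point of $G$; and
\item at most $Q$ examples of $X$, counted with multiplicity, lie in $\Und(S,u)$.
\end{enumerate}
Let $m$ be the power of two with $\frac1{2\rho}<m\le\frac1\rho$. Since $1\le m\le1/\epsilon$, the epoch has $T$ trials at this scale. For each of them, the first condition has probability $(1-\rho)^{m-1}\ge1/e$. The second is independent of the first and has probability at least $1-1/e$, because $\PP(G)\ge\frac1{4m}$. For the third, note that $c_0d\ln(2m)/m\ge\epsilon$. By Lemma~\ref{lem:und} and the definition of $\theta_u(\epsilon)$, the expected number of examples of $X$ in $\Und(S,u)$ is
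\[
4m\,a_m(u)\le4\big(c_0\theta d\ln(2m)+1\big)\le Q/10 .
\]
By Markov's inequality, the third condition fails with probability at most $\frac1{10}$. Each of these trials is thus favorable with probability at least $\frac1e(1-\frac1e)-\frac1{10}\ge\frac18$. The probability that none is favorable is at most $(7/8)^T\le\delta/(2J)$.

\paragraph{Correctness.}
By the preceding paragraph, Theorem~\ref{thm:duel} and a union bound, the following hold together with probability at least $1-N\tau(\gamma)-H\delta'-\frac\delta2=1-N\tau(\gamma)-\delta$:
\begin{itemize}
\item all examples drawn are regular;
\item all duels are correct;
\item every epoch with a bad center has a favorable trial.
\end{itemize}
Assume these events. Every cut applied to $E$ comes from a correct duel, so $E\supseteq U$ at all times by induction. This includes cuts that arise in challenges based on wrong guesses. By~\eqref{eq:J}, fewer than $J$ cuts are applied to $E$. Some epoch therefore produces no cut, and the algorithm returns its center $w$ in line~\ref{line:ret}.

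Suppose that this $w$ is bad. Take a favorable trial $(S,X)$ and a point $x\in X\cap G$, which is necessarily nonzero. Since $h_w=h_u$ on $S$, we have $\Und(S,w)=\Und(S,u)$, and this set contains $x$. Only challenges at points of this set call \duel. By the third condition, fewer than $Q$ challenges of the trial call \duel\ before $x$ is reached. So $\challenge(E,S,x)$ is run, and it returns a cut by Theorem~\ref{thm:challenge}. This is a contradiction, so $w$ is not bad. \qed

\section{Analysis of the Two Procedures: Proofs of Theorems~\ref{thm:duel} and~\ref{thm:challenge}}\label{sec:steps}

\begin{claim}\label{claim:cover}
If $h_w(x)\ne h_{w'}(x)$, then $x$ lies in the region of at least one of the $2d+1$ pairs of probes.
\end{claim}
\begin{proof}
If $|w\cdot x|\ge b\|x\|_E$ and $|w'\cdot x|\ge b\|x\|_{E'}$, then $x\in R(w,w')$. Otherwise, by symmetry, assume that $|w\cdot x|<b\|x\|_E$. Some coordinate $j$ of $M^\top x$ has absolute value at least $\|x\|_E/\sqrt d$. For this $j$,
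\[
\big|\tfrac1{2d}Me_j\cdot x\big|\ge2b\|x\|_E .
\]
The two numbers $(w\pm\frac1{2d}Me_j)\cdot x$ therefore have opposite signs and absolute value at least $b\|x\|_E$.
\end{proof}

\begin{claim}\label{claim:bounded}
Let $v$ be a probe, let $u'\in E(v)$, and let $x$ lie in the region of the pair containing $v$. Then $|u'\cdot x|\le K|v\cdot x|$.
\end{claim}
\begin{proof}
We have $|(u'-v)\cdot x|\le(1+\frac1{2d})\|x\|_{E(v)}\le\frac5{4b}|v\cdot x|$, and $1+\frac5{4b}=1+5d^{3/2}\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duel}]
\emph{Property (i).} If $\rho(w,w')>r$, the number of drawn examples on which $h_w\ne h_{w'}$ has mean at least $6dn$. By the Chernoff bound, it is at least $3dn\ge(2d+1)n$, except with probability $e^{-6dn/8}\le e^{-n}$. In that case some region contains $n$ examples, by Claim~\ref{claim:cover}.

\emph{Property (ii).} Call a nonzero example \emph{very noisy} if $\eta(x)>\eta$. The expected number of very noisy examples among those drawn is at most $7dn\nu/r\le n/(8K)$. By the Chernoff bound, their number is at most $n/(4K)$, except with probability $e^{-n/(24K)}$. Condition on unlabeled examples that are regular and satisfy this bound. This fixes the pair of probes and the points $x_1,\dots,x_n$. The variables $\xi_i=y_ih_u(x_i)\in\{\pm1\}$ are independent, with means $\beta_i=1-2\eta(x_i)\ge0$. Moreover, $\beta_i\ge\lambda$ unless $x_i$ is very noisy.

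Fix either probe $v$ of the pair, and a vector $u'\in U\cap E(v)$. Let $c_i=|u'\cdot x_i|/|v\cdot x_i|$, which lies in $[0,K]$ by Claim~\ref{claim:bounded}. With $\mu=\lambda/K$, Hoeffding's lemma gives
\[
\EE\exp\big(-\mu c_i(\xi_i-\tfrac\lambda2)\big)\le\exp\big(-\mu c_i(\beta_i-\tfrac\lambda2)+\tfrac12\mu^2c_i^2\big)\le\exp\big(\mu c_i(\lambda-\beta_i)\big).
\]
The right side is at most $e^{\lambda^2}$ if $x_i$ is very noisy, and at most $1$ otherwise. By Markov's inequality,
\begin{equation}\label{eq:conc}
\frac1n\sum_{i=1}^nc_i\big(\xi_i-\tfrac\lambda2\big)\ge-\frac\lambda2
\end{equation}
fails with probability at most $\exp\big(-\frac{\lambda^2n}{2K}+\frac{\lambda^2n}{4K}\big)=\exp\big(-\frac{\lambda^2n}{4K}\big)$. There are at most $4d$ choices of $(v,u')$. Assume that~\eqref{eq:conc} holds for all of them.

The two probes give opposite labels to every $x_i$, so at least one of them has $\sum_iy_ih_v(x_i)\le0$. Let $v$ be the one that the algorithm selects. Then
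\[
\inner gv=\frac1n\sum_{i=1}^n\big(y_ih_v(x_i)-\tfrac\lambda2\big)\le-\frac\lambda2 .
\]
In particular $g\ne0$, so the returned set is a cut of $E(v)$. Suppose that $E(v)\supseteq U$, and let $u'\in U$. By regularity, $u'\cdot x_i=h_u(x_i)|u'\cdot x_i|$. Hence, by~\eqref{eq:conc},
\[
\inner g{u'}=\frac1n\sum_{i=1}^nc_i\big(\xi_i-\tfrac\lambda2h_v(x_i)h_u(x_i)\big)\ge\frac1n\sum_{i=1}^nc_i\big(\xi_i-\tfrac\lambda2\big)\ge-\frac\lambda2\ge\inner gv .
\]
So the cut contains $U$. The total failure probability is at most $(4d+2)e^{-\lambda^2n/(24K)}\le\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:challenge}]
By hypothesis, $h_u(x')=\ell$ for every $(x',\ell)\in C$. By regularity, the same holds for every $u'\in U$. When line~\ref{line:hard} is executed, we have $x'\ne0$ and $\ell\,w'\cdot x'\le0\le\ell\,u'\cdot x'$, so that cut contains $U$. Together with property (ii), this shows by induction that $E'\supseteq U$ at all times. By~\eqref{eq:J}, the procedure cannot cut $E'$ in all $J$ rounds. Some duel therefore returns either nothing or a cut of $E$.

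When this duel is called, $h_{w'}(x)\ne h_w(x)$. Since $x\notin\DIS(w,r)$, this forces $\rho(w,w')>r$. By property (i), the duel returns a cut, which must be a cut of $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reliable}}\label{sec:reliable}

The implication (c)$\Rightarrow$(b) is the case $\eta=0$.

\paragraph{(b)$\Rightarrow$(a).}
Let the learner use $m$ examples for the parameters $\epsilon/3$ and $\delta=1/16$. Fix $w$, and let $f$ be the learner's output when the target is $w$. Let $x\in\DIS(w,\frac1{2m})$, with witness $v$. Couple the runs for the targets $w$ and $v$ by using the same unlabeled examples and the same internal randomness. With probability at least $\frac12$ they see the same labels. So with probability at least $\frac12-\frac2{16}=\frac38$, they have the same output and both succeed. In that case $f(x)=\bot$, because $h_w(x)\ne h_v(x)$. Integrating over $x$ gives
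\[
\tfrac38\,\PP\big(\DIS(w,\tfrac1{2m})\big)\le\EE\big[\mathbf 1\{\text{the run for $w$ succeeds}\}\cdot\PP(f=\bot)\big]\le\epsilon/3 .
\]
Thus $\Delta(\frac1{2m})\le\epsilon$.

\paragraph{(a)$\Rightarrow$(c).}
By (a) and Lemma~\ref{lem:und}, there is an $m=\poly(d,B,\frac1\epsilon,\frac1\delta)$ such that $a_m(u)\le\epsilon\delta/3$ for all $u$. By (a) and Theorem~\ref{thm:main}, we can find in polynomial time a vector $w$ with $\rho(w,u)\le\delta/(3m)$, with probability at least $1-\delta/3$. Draw a set $S$ of $m-1$ fresh unlabeled examples. Output $f(x)=\bot$ if $x\in\Und(S,w)$, and $f(x)=h_w(x)$ otherwise. This map is evaluated by linear programming.

Except with probability $\delta/3$, we have $h_w=h_u$ on $S$. Then $f$ never errs, and $\Und(S,w)=\Und(S,u)$. By Markov's inequality, $\PP(\Und(S,u))\le\epsilon$ except with probability $\delta/3$. \qed

\section{Disagreement Regions of Specific Distributions: Proof of Proposition~\ref{prop:examples}}\label{sec:examples}

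\paragraph{Part (a).}
First let $D_X$ be isotropic log-concave. Its one-dimensional marginals have density at most $1$, and $\PP(\|x\|>a\sqrt d)\le e^{1-a}$ for $a\ge1$~\cite{LV07}. Taking $a=\ln(e/t)$ gives, for every unit vector $w$,
\begin{equation}\label{eq:band}
\PP(|w\cdot x|\le t\|x\|)\le\phi(t).
\end{equation}
For unit vectors, $\|w-v\|\le c\,\rho(w,v)$ with an absolute constant $c$~\cite{BL13}. If $h_w(x)\ne h_v(x)$, then $|w\cdot x|\le\|w-v\|\,\|x\|$. Since $h_0=h_{e_1}$, it is enough to consider unit vectors, and so $\Delta(r)\le\phi(cr)$.

The same bound holds for any covariance, by applying this argument in whitened coordinates. Whitening changes $|u\cdot x|/(\|u\|\|x\|)$ by a factor of at most $\sqrt\kappa$, so~\eqref{eq:band} also bounds $\tau$.

Now consider a mixture with weights $p_i$. Two halfspaces at distance at most $r$ are at distance at most $r/p_i$ under component $i$. Hence $\Delta(r)\le\sum_ip_i\,\phi(cr/p_i)=O(k\phi(r))$.

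\paragraph{Part (b).}
Write $z=\sqrt k\,g/\chi$, where $g$ is standard Gaussian and $\chi$ is an independent chi variable with $k$ degrees of freedom. Dividing the last $d-1$ coordinates by $\sqrt k$ leaves $\Delta$ unchanged, and changes normalized margins by a factor of at most $\sqrt k$. All the sets involved are invariant under multiplication of $x$ by a nonzero scalar. We may therefore replace $x$ by $\pm(\chi,g)$ with a uniformly random sign.

The law $P$ of this vector has density $c_k|x^{(1)}|^{k-1}$ with respect to the standard Gaussian measure $\Gamma$ on $\R^d$. For every set $A$, the Cauchy--Schwarz inequality gives $P(A)\le C_k\Gamma(A)^{1/2}$. In the other direction, $\Gamma(A)\le t+P(A)/(c_kt^{k-1})$ for all $t>0$, which gives $\Gamma(A)\le C_kP(A)^{1/k}$.

The disagreement region of radius $r$ under $P$ is thus contained in that of radius $C_kr^{1/k}$ under $\Gamma$. Applying part (a) to $\Gamma$ proves both bounds.

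\paragraph{Part (c).}
Fix $w$, and order the grid by declaring $z\succeq z'$ if $h_w(z-z')=+1$. This is a total order. Choose $k=O(d(B+\ln d))$ with $2^{k-1}>(k2^{B+2}+1)^d$. The following claim is the pigeonhole argument of Kane, Lovett, Moran and Zhang~\cite{KLMZ17}.

\begin{claim}\label{claim:klmz}
For any grid points $z_1,\dots,z_k$, there is a $j\ge2$ such that $z_j-z_1$ is a nonnegative combination of the vectors $f_i=z_{i+1}-z_i$ with $i\le j-2$.
\end{claim}
\begin{proof}
By the choice of $k$, two subsets of $f_1,\dots,f_{k-1}$ have the same sum. So $\sum_ic_if_i=0$ for some nonzero $c\in\{-1,0,1\}^{k-1}$. Let $c_{j-1}$ be its last nonzero entry, and assume without loss of generality that $c_{j-1}=-1$. Then $z_j-z_1=\sum_{i\le j-2}(1+c_i)f_i$.
\end{proof}

Draw $m=\lfloor r^{-1/2}\rfloor+2$ i.i.d.\ grid points $z_1,\dots,z_m$. Sort them as $z_{(1)}\preceq\dots\preceq z_{(m)}$, placing equal points in random order. Say that position $p$ is \emph{$W$-supported from below} if, for some $i$ with $p-W\le i<p$, the vector $z_{(p)}-z_{(i)}$ is a nonnegative combination of differences $z_{(j)}-z_{(j')}$ with $p-W\le j'<j<p$. Define support from above symmetrically.

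Among any $W+1$ consecutive positions, fewer than $k$ are unsupported from below. Otherwise, Claim~\ref{claim:klmz} applied to $k$ of the unsupported points, in increasing order, would show that one of them is supported. So for $W<m$, at most $2km/(W+1)$ positions are unsupported from below. The same bound holds from above.

Call a pair of positions $p'<p$ \emph{implied} if, with $W=\lfloor(p-p')/2\rfloor$, position $p$ is $W$-supported from below and position $p'$ is $W$-supported from above. The two supporting indices then satisfy $p'<i'\le i<p$, and
\[
z_{(p)}-z_{(p')}=(z_{(p)}-z_{(i)})+(z_{(i)}-z_{(i')})+(z_{(i')}-z_{(p')}).
\]
So $z_{(p)}-z_{(p')}$ is a nonnegative combination of $h_w$-positive differences of the \emph{other} $m-2$ points.

At most $8km/t$ pairs with $p-p'=t$ are not implied. Summing over $t$, at most $8km\ln(em)$ pairs are not implied. By exchangeability, the positions of $z_1$ and $z_2$ fail to form an implied pair with probability at most $16k\ln(em)/(m-1)$.

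Now condition on $z_1$ and $z_2$, and suppose that $z_1-z_2\in\DIS(w,r)$ with witness $v$. Each difference of two of the other points has law $D_X$. With probability at least $1-\binom{m-2}2r\ge\frac12$, the halfspaces $h_v$ and $h_w$ agree on all of these differences. In that case the pair is not implied. Indeed, $h_v$ is odd and $\{h_v=+1\}$ is a convex cone, so an implied pair would have $h_v(z_1-z_2)=h_w(z_1-z_2)$. Therefore
\[
\PP(\DIS(w,r))\le\frac{32k\ln(em)}{m-1}=O\big(k\sqrt r\,\ln(e/r)\big).
\]
This completes the proof. \qed

\paragraph{The exponent $\frac12$ is optimal in case (c).}
Let $z$ be uniform on the $2m$ points $(i,0,0,0)$ and $(i,1,i,i^2)$, for $i=1,\dots,m$. Consider noiseless targets $u_j=(4m^2,\,2j^2-1,\,-4j,\,2)$, for $j=1,\dots,m$. A difference with nonzero first coordinate has the same label under all of them. The remaining nonzero differences are $\pm x_i$ with $x_i=(0,1,i,i^2)$. The value $u_j\cdot x_i=2(i-j)^2-1$ is negative exactly when $i=j$.

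Each of the points $\pm x_i$ has mass $1/(4m^2)$. For $\epsilon=1/(5m^2)$, the learner must therefore identify $j$. A label query tests at most one value of $j$, so $\Omega(m)=\Omega(\epsilon^{-1/2})$ queries are needed.

\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

We use the standard regret bound for online mirror descent with a $p$-norm regularizer~\cite{Ora19}. Let $\mathcal K$ be a closed convex subset of the unit $\ell_1$ ball, and let the vectors $g_1,\dots,g_J$ satisfy $\|g_t\|_\infty\le2/\gamma$. Then the iterates $v_t\in\mathcal K$ satisfy
\begin{equation}\label{eq:regret}
\sum_{t=1}^J\inner{g_t}{u'-v_t}=O\big(\sqrt{J\ln d}/\gamma\big)\qquad\text{for all }u'\in\mathcal K .
\end{equation}

\paragraph{The algorithm.}
In this appendix, let $J=\lceil C\ln(d/\delta')/(\lambda\gamma)^2\rceil$ for a large absolute constant $C$, and let $n=\lceil8\lambda^{-2}\ln(2/\delta')\rceil$. The value of $\delta'$ is chosen below.

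Replace $E$ by a mirror descent learner on the unit $\ell_1$ ball, with current iterate $w$. Each of the at most $J$ epochs draws $\lceil\epsilon^{-1}\ln(1/\delta')\rceil$ points $x$. For each of them, it runs a fresh challenger for up to $J$ rounds on the set
\[
\{v:\ \|v\|_1\le1,\ \ -h_w(x)\,v\cdot x\ge\gamma\},
\]
provided that this set is nonempty.

In a round with challenger iterate $w'$, draw $\lceil2(n+1)/r\rceil$ examples. Abandon the challenge if fewer than $n+1$ of them lie in $R=\{h_w\ne h_{w'}\}$. Otherwise, query the first $n+1$ examples in $R$, and pick $v\in\{w,w'\}$ with $\sum_{i\le n}y_ih_v(x_i)\le0$. Update the learner whose iterate is $v$ with
\[
g=\frac{\big(y_{n+1}-\lambda h_v(x_{n+1})\big)\,x_{n+1}}{|v\cdot x_{n+1}|+\gamma}.
\]
An update of $w$ ends the epoch. If an epoch ends without one, return $w$.

\paragraph{Analysis.}
The weighting in $g$ and inequality~\eqref{eq:persp} below follow~\cite{CKST24}. Given $x=x_{n+1}$, put $\beta=1-2\eta(x)\ge\lambda$ and $\sigma=h_u(x)h_v(x)$. For both values of $\sigma$ we have $\beta-\lambda\sigma=|\lambda-\beta\sigma|$. Since $|u\cdot x|\ge\gamma$,
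\begin{equation}\label{eq:persp}
\EE[\inner g{u-v}\mid x]=\frac{(\beta-\lambda\sigma)|u\cdot x|+(\lambda-\beta\sigma)|v\cdot x|}{|v\cdot x|+\gamma}\ge\lambda-\beta\sigma=\lambda-\EE[y\,h_v(x)\mid x].
\end{equation}
By Hoeffding's inequality, the selected $v$ has $\EE[y\,h_v(x)\mid x\in R]\le\lambda/2$, except with probability $\delta'$. In that case $\inner g{u-v}$ has conditional mean at least $\lambda/2$. Its absolute value is always at most $4/\gamma$.

Consider a learner whose feasible set contains $u$, and suppose that it receives $J$ such updates. By~\eqref{eq:regret} and Azuma's inequality, except with probability $\delta'$,
\[
\lambda J/2=O\big(\sqrt{J\ln(d/\delta')}/\gamma\big).
\]
This is false when $C$ is large enough, so such a learner receives fewer than $J$ updates. In particular, some epoch ends without an update, and the algorithm returns.

Now suppose that $\rho(w,u)>\epsilon+\PP(\DIS(w,r))$ at the start of an epoch. Except with probability $\delta'$, one of the points $x$ drawn has $h_w(x)\ne h_u(x)$ and $x\notin\DIS(w,r)$. The feasible set of its challenger contains $u$. Every iterate $w'$ of that challenger has $\rho(w,w')>r$, so by the Chernoff bound each of its rounds is abandoned with probability at most $e^{-(n+1)/4}\le\delta'$. The challenger cannot receive $J$ updates, so $w$ is updated and is not returned.

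There are $O(J^2\epsilon^{-1}\ln(1/\delta'))$ rounds in total, and the number of failure events is of the same order. The union bound therefore holds with $1/\delta'=\poly\big(\ln(3d)/(\epsilon\gamma\lambda\delta)\big)$. Each round uses at most $n+1$ labels, which gives the stated label complexity. \qed

\end{document}
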